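# Nearly orthogonal non-negative solutions of the one-dimensional discrete-time phase retrieval problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** A non-negative discrete-time signal need not be determined by its Fourier intensity, and Beinert has shown that uniqueness fails on an open cone of signals. One may still hope that all non-negative solutions resemble each other, so that an approximate recovery remains possible. We determine what can be guaranteed in the worst case, up to a factor $C^{\log^* N}$. Here $N$ is the signal length, $C$ is an absolute constant, and $\log^*$ is the iterated logarithm. For every $N\ge4$, we construct an open cone of positive signals with two properties. First, each of these signals shares its Fourier intensity with a positive signal to which it has correlation at most $C^{\log^* N}N^{-1/2}$ under all shifts and reflections. Second, every estimate has correlation at most $C^{\log^* N}N^{-1/4}$ with one of the positive solutions. Both exponents are optimal. In particular, the correlation $(2N)^{-1/4}$ is already guaranteed by one fixed guess that ignores the data.

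## 1 Introduction

Measurements in crystallography and astronomy often provide the modulus of a Fourier transform but not its phase [Mil90, DF87]. For a one-dimensional signal with finite support, the resulting phase retrieval problem usually has many solutions. They arise from each other by reflecting zeros of a polynomial at the unit circle [BS79, BP15]. Since the unknown signal is frequently a density or an intensity, non-negativity is among the most common a priori conditions used to choose between them.

Non-negative signals with the same Fourier intensity appear already in [Fie78, BS79]. Beinert [Bei16] proved that such examples are not exceptional: for lengths $N>3$, both the uniquely recoverable and the ambiguous non-negative signals contain a cone of infinite measure. The survey [BBE17] compares this constraint with others. Explicit ambiguities are usually produced by convolving two signals and reflecting one of the factors, see [RS82, BP15] and, recently, [NX26]. It is known that two solutions can have a distance comparable to their norm [BEGM20, Section 1.2]. For infinite point sets and averaged autocorrelations, even the entropies can differ [GB08]. We are not aware of an earlier determination of how different the non-negative solutions of a given finite length can be.

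In this paper, we ask how far the negative part of Beinert's theorem can be strengthened. We compare two signals by their largest normalized inner product over all shifts and reflections, which we call their correlation. Let $\rho_N$ be the infimal correlation of two non-negative signals of length at most $N$ with the same Fourier intensity. Let $\kappa_N$ be the best correlation with the true signal that a reconstruction method can guarantee from exact data, with unlimited computing time. We prove that
$$
(2N)^{-1/2}\le\rho_N\le C^{\log^*N}N^{-1/2}
\qquad\text{and}\qquad
(2N)^{-1/4}\le\kappa_N\le C^{\log^*N}N^{-1/4}
$$
for $N\ge4$, where $\log^*N$ counts how often $\log_2$ must be applied to $N$ to reach a value at most $1$. The lower bounds are elementary and do not use the Fourier intensity at all. Thus, in the worst case, the complete data improve on a blind guess by at most a factor $2^{O(\log^*N)}$. As in [Bei16], the examples fill an open cone.

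The usual constructions cannot give this result. The cone of ambiguous signals in [Bei16] comes from zeros in the left half plane, and we show that all such solutions have correlation greater than $1/5$. Reflecting one of two non-negative convolution factors never gives a correlation below $(2N)^{-1/3}$. We start instead from periodic ambiguities, whose study goes back to Patterson [Pat44], see also [Ros84]. Ours are parabolas modulo a prime, familiar from the Sidon sets of Erdős and Turán [ET41]. The main step converts them into finitely supported signals that are non-negative and have exactly the same Fourier intensity.

Section 2 fixes the notation and reduces both upper bounds to the construction of one family of solutions. Section 3 contains the lower bounds. In Section 4, we lift the periodic ambiguities to signals with finite support, at the cost of a polylogarithmic factor in the size of the support. In Section 5, we reduce this loss by nesting the construction. The main theorem follows in Section 6.

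## 2 The phase retrieval problem

A *signal* is a non-zero real sequence $x$ on $\mathbb Z^d$ with finite support. Our results concern $d=1$, but the construction passes through $d=2$. We write
$$
\widehat x(\omega):=\sum_n x[n]\,\mathrm e^{-\mathrm i\omega\cdot n}
\qquad\text{and}\qquad
\widetilde x[n]:=x[-n]
$$
for the Fourier transform and the reflection. Two signals are *homometric* if they have the same Fourier intensity $|\widehat x|=|\widehat y|$ or, equivalently, if $x*\widetilde x=y*\widetilde y$. Homometric non-negative signals have the same $\ell^1$- and $\ell^2$-norms and, for $d=1$, the same support length. We denote by $\mathcal P_N$ the set of non-negative signals supported in $\{0,\dots,N-1\}$.

We need the following known description of the ambiguities [RS82, BP15]. For a real polynomial $A$ with $A(0)\ne0$, let $A^*(z):=z^{\deg A}A(1/z)$.

**Proposition 2.1.** *Let $x,y\in\mathcal P_N$ be homometric with $x[0],y[0]>0$. Then the polynomials $X(z):=\sum_nx[n]z^n$ and $Y(z):=\sum_ny[n]z^n$ satisfy $X=GA$ and $Y=GA^*$ for some real polynomials $G$ and $A$.*

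*Proof.* Write $X=GA$ and $Y=GB$ with coprime $A$ and $B$, which have the same degree. From $XX^*=YY^*$, we obtain $AA^*=BB^*$, so $A$ divides $B^*$. Hence $B=tA^*$ for a constant $t$, and $X(1)=Y(1)>0$ gives $t=1$. ∎

Shifts and reflections never change the Fourier intensity, so a comparison of signals should ignore them. We define the *correlation*
$$
\operatorname{cor}(x,y):=\frac{\max\{\|x*\widetilde y\|_\infty,\ \|x*y\|_\infty\}}{\|x\|_2\,\|y\|_2}\in(0,1].
$$
The numerator is the largest absolute inner product of $x$ with a shift of $y$ or $\widetilde y$. Consequently, $1-\operatorname{cor}(x,y)^2$ is the smallest relative squared error in approximating $x$ by a scaled, shifted, and possibly reflected copy of $y$. The two quantities from the introduction are
$$
\rho_N:=\inf_{\substack{x,y\in\mathcal P_N\\ |\widehat x|=|\widehat y|}}\operatorname{cor}(x,y)
\qquad\text{and}\qquad
\kappa_N:=\sup_R\,\inf_{x\in\mathcal P_N}\operatorname{cor}\bigl(R(|\widehat x|),x\bigr),
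$$
where $R$ runs through all maps from Fourier intensities to signals on $\mathbb Z$.

A *solution family* is a finite non-empty family $(x_i)_{i\in I}$ of pairwise homometric non-negative signals. Its *mean correlation* is $|I|^{-2}\sum_{i,j\in I}\operatorname{cor}(x_i,x_j)$, with the diagonal terms included. A standard use of the Cauchy–Schwarz inequality shows that this number controls both $\rho_N$ and $\kappa_N$.

**Lemma 2.2.** *Let $(x_i)_{i\in I}$ be a solution family with mean correlation at most $q$. Then $\operatorname{cor}(x_i,x_j)\le q$ for some $i,j$. Moreover, for every signal $g$, there is an index $i$ with $\operatorname{cor}(g,x_i)\le\sqrt q$.*

*Proof.* The first claim is immediate. For the second, let $\|g\|_2=1$. Choose scaled, shifted, and possibly reflected copies $x_i'$ of $x_i$ with $\|x_i'\|_2=1$ and $\langle g,x_i'\rangle=\operatorname{cor}(g,x_i)$. Since $|\langle x_i',x_j'\rangle|\le\operatorname{cor}(x_i,x_j)$, we have
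$$
\frac1{|I|}\sum_i\operatorname{cor}(g,x_i)\le\Bigl\|\frac1{|I|}\sum_ix_i'\Bigr\|_2\le\sqrt q.\qquad∎
$$

## 3 Lower bounds for the correlation

We first record what non-negativity guarantees without any measurement.

**Proposition 3.1.** *Let $g_N:=\delta_0+(2N)^{-1/2}\,\mathbf 1_{\{-N+1,\dots,N-1\}}$. All $x,y\in\mathcal P_N$ satisfy*
$$
\operatorname{cor}(x,y)\ge(2N)^{-1/2}
\qquad\text{and}\qquad
\operatorname{cor}(g_N,x)\ge(2N)^{-1/4}.
$$

*Proof.* By non-negativity, $\|x*y\|_\infty$ is at least $\|x\|_\infty\|y\|_\infty$ and at least $\|x\|_1\|y\|_1/(2N)$. Taking the geometric mean and using $\|x\|_2^2\le\|x\|_1\|x\|_\infty$ gives the first bound.

Next, shift a largest component of $x$ to the origin. The inner product with $g_N$ then equals
$$
\|x\|_\infty+(2N)^{-1/2}\|x\|_1\ge2\,(2N)^{-1/4}\|x\|_2.
$$
Since $\|g_N\|_2\le2$, the second bound follows. ∎

The next two propositions show that the familiar sources of non-negative ambiguities stay far from the first bound. They are not needed for the main theorem. If all zeros lie in the left half plane, every real choice of reflected zeros gives a non-negative solution [Bei16, Section 4]. This can produce $2^{N-2}$ solutions, but they remain correlated.

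**Proposition 3.2.** *Let $x,y\in\mathcal P_N$ be homometric. If all zeros of $\sum_nx[n]z^n$ lie in the closed left half plane, then $\operatorname{cor}(x,y)>1/5$.*

*Proof.* Normalize $x$ and $y$ to probability vectors. They have the same variance $\sigma^2$, because $|\widehat x(\omega)|^2=1-\sigma^2\omega^2+O(\omega^4)$.

Splitting the polynomial into real linear and quadratic factors, we write $x$ as a convolution of probability vectors $a=(a_0,a_1,a_2)$. Such a vector has variance $\sigma_a^2=a_0a_1+a_1a_2+4a_0a_2$, and
$$
|\widehat a(\omega)|^2=1-2(a_0a_1+a_1a_2)(1-\cos\omega)-4a_0a_2\sin^2\omega\le1-\sigma_a^2\sin^2\omega .
$$
Hence $|\widehat x(\omega)|^2\le\exp(-\sigma^2\sin^2\omega)$. Parseval's identity and $\sin\omega\ge2\omega/\pi$ on $[0,\pi/2]$ give $\sigma\|x\|_2^2\le\sqrt\pi/2$.

Let $m:=\|x*y\|_\infty$. Spreading each component of $x*y$ over a unit interval yields a density bounded by $m$ with variance $2\sigma^2+1/12$. Among densities bounded by $m$, the uniform one has the smallest variance $1/(12m^2)$. Therefore $m^{-2}\le1+24\sigma^2$, and
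$$
\operatorname{cor}(x,y)^{-2}\le\|x\|_2^4\,(1+24\sigma^2)\le1+6\pi<25.\qquad∎
$$

Smaller correlations arise from $x=u*v$ and $y=u*\widetilde v$ with sparse non-negative factors. For instance, let $u$ and $v$ be the indicators of $S=\{1,2,4,\dots,2^{k-1}\}$ and $2^{k+1}S$, where $k\ge2$. Then $\operatorname{cor}(x,y)=2/k$. This method also has a limit.

**Proposition 3.3.** *Let $x=u*v\in\mathcal P_N$ and $y=u*\widetilde v$ with non-negative signals $u$ and $v$. Then $\operatorname{cor}(x,y)\ge(2N)^{-1/3}$.*

*Proof.* Let $\|u\|_1=\|v\|_1=1$ and $m:=\max\{\|x*\widetilde y\|_\infty,\|x*y\|_\infty\}$. All integrals below refer to the normalized measure on $[-\pi,\pi]$. Since $u*u$ and $v*v$ are probability vectors,
$$
m\ge\langle x*\widetilde y,\,v*v\rangle=\int|\widehat u|^2|\widehat v|^4
\qquad\text{and}\qquad
m\ge\langle x*y,\,u*u\rangle=\int|\widehat u|^4|\widehat v|^2 .
$$
The inequalities of Cauchy–Schwarz and Jensen give $m\ge\int|\widehat x|^3\ge\|x\|_2^3$. We also have $m\ge1/(2N)$, and thus $m^3\ge\|x\|_2^6/(2N)$. ∎

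To approach the order $N^{-1/2}$, we therefore need factors with components of both signs whose products are nevertheless non-negative.

## 4 Lifting periodic ambiguities

Throughout this section, $p$ is a sufficiently large prime, $J:=\lceil\log_2p\rceil$, and all implied constants are absolute. Signals are defined on $\mathbb Z^2$, and a signal has *radius* $R$ if it vanishes outside $[-R,R]^2$. We put $\mathbb Z_p:=\mathbb Z/p\mathbb Z$, $\chi(t):=\mathrm e^{2\pi\mathrm it/p}$, and $\xi_k:=2\pi k/p$ for $k\in\mathbb Z_p^2$. The *periodization* of a signal is
$$
x^\circ[n]:=\sum_{l\in\mathbb Z^2}x[n+pl].
$$
It satisfies $(x*y)^\circ=x^\circ\circledast y^\circ$, where $\circledast$ is the convolution on $\mathbb Z_p^2$.

For $\mu\in\mathbb Z_p\setminus\{0\}$, let $s_\mu$ be the periodic indicator of the parabola $n_1^2\equiv4\mu n_2\pmod p$. It has $p$ points per period, and $\widetilde s_\mu=s_{-\mu}$. Let $\Lambda$ be the set of the $(p-1)/2$ non-zero squares in $\mathbb Z_p$. The parabolas are useful for two reasons: their translates hardly meet, and their Fourier phases depend linearly on $\mu$.

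**Lemma 4.1.**

*(i) We always have $s_\mu\circledast s_\nu\le p$. If $\mu\ne-\nu$, then $s_\mu\circledast s_\nu\le2$.*

*(ii) There are an odd function $f\colon\mathbb Z_p^2\to\mathbb Z_p$ and a function $r\colon\mathbb Z_p^2\to\mathbb C$ with $r(-k)=\overline{r(k)}$ and $|r(k)|\le p$ such that*
$$
s_\mu[n]=p^{-2}\sum_{k\in\mathbb Z_p^2}r(k)\,\chi(\mu f(k))\,\mathrm e^{\mathrm i\xi_k\cdot n}\qquad(\mu\in\Lambda).
$$

*Proof.* The value $(s_\mu\circledast s_\nu)[n]$ counts the solutions $t\in\mathbb Z_p$ of
$$
\frac{t^2}{4\mu}+\frac{(n_1-t)^2}{4\nu}=n_2 .
$$
The leading coefficient is non-zero for $\mu\ne-\nu$, which proves (i).

The discrete Fourier transform of $s_\mu$ at $k$ is $\sum_t\chi(-k_1t-k_2t^2/(4\mu))$. For $k_2=0$, it does not depend on $\mu$; we call it $r(k)$ and put $f(k):=0$. For $k_2\ne0$ and $\mu=a^2$, the substitution $t=2a\tau-2\mu k_1/k_2$ turns it into
$$
\chi(\mu k_1^2/k_2)\sum_{\tau\in\mathbb Z_p}\chi(-k_2\tau^2).
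$$
We call the last sum $r(k)$ and put $f(k):=k_1^2/k_2$. Fourier inversion gives (ii). ∎

We will cut off the parabolas with a non-negative window. The window should occupy essentially a bounded number of periods, while its Fourier transform should be extremely small outside the band
$$
B:=[-1/p,1/p]^2+2\pi\mathbb Z^2 .
$$
Our tool is the normalized Fejér kernel
$$
D(\theta):=\Bigl(\frac{\sin(p\theta/2)}{p\sin(\theta/2)}\Bigr)^2=\sum_{|n|<p}\frac{p-|n|}{p^2}\,\mathrm e^{-\mathrm in\theta}.
$$
It satisfies $D(0)=1$ and $\sum_{k\in\mathbb Z_p}D(\theta-2\pi k/p)=1$. Moreover,
$$
D(\theta)\ge\tfrac9{10}\quad\bigl(|\theta|\le\tfrac1p\bigr),
\qquad
D(\theta)\le\mathrm e^{-1/64}\quad\bigl(\tfrac1{2p}\le|\theta|\le\pi\bigr).
\tag{4.1}
$$
Indeed, $D$ decreases on $[0,2\pi/p]$ and is at most $1/4$ on $[2\pi/p,\pi]$, while $D(1/p)\ge4\sin^2\frac12$ and $D(1/(2p))\le\cos^2\frac18$.

**Lemma 4.2.** *There is a non-negative signal $w$ of radius $pJ^5$ such that*

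*(i) $w\ge1/2$ on $\{0,\dots,p-1\}^2$;*

*(ii) $w^\circ\le160$, and hence $|\widehat w|\le160p^2$;*

*(iii) $|\widehat w|\le\exp(-2J^4)$ outside $B$.*

*Proof.* Let $K:=J^5$. The coefficients of $D^K$ are non-negative, have sum one, and vanish for $|n|\ge Kp$. Since $D^K\ge0$, the central coefficient is the largest, so it is at least $1/(2Kp)$. Dividing by it, we obtain a signal $h$ on $\mathbb Z$ with $0\le h\le h[0]=1$ and $\widehat h\ge0$. By (4.1),
$$
\widehat h(\theta)\le\tau:=2Kp\,\mathrm e^{-K/64}\qquad\bigl(\tfrac1{2p}\le|\theta|\le\pi\bigr).
$$
As $\widehat h$ has mean one, Fourier inversion gives $h[n]\ge(1-\tau)\cos\frac12-\tau$ for $|n|\le p$.

Now consider the sequence
$$
b[n]:=\Bigl(\frac{\sin(n/(4p))}{n/(4p)}\Bigr)^2=\int\mathrm e^{\mathrm in\theta}\,\mathrm d\lambda(\theta),
$$
where $\lambda$ is the triangular probability measure on $[-1/(2p),1/(2p)]$. We have $b[n]\ge0.97$ for $|n|\le p$, and Poisson summation gives $\sum_lb[n+pl]=4\pi$.

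For large $p$, the product $\psi:=bh$ therefore satisfies $\psi[n]\ge3/4$ for $|n|\le p$, as well as $\sum_l\psi[n+pl]\le4\pi$ and $|\widehat\psi|\le4\pi p$. Since $\widehat\psi=\widehat h*\lambda$, we also have $|\widehat\psi(\theta)|\le\tau$ for $1/p\le|\theta|\le\pi$.

Put $w[n]:=\psi[n_1]\psi[n_2]$. Then (i) and (ii) hold, and $|\widehat w|\le4\pi p\tau$ outside $B$. Because $p\le2^J$, this implies (iii) for large $p$. ∎

The windowed parabolas $ws_\mu$ are only approximately homometric. The next proposition makes all of them exactly homometric by a small non-negative correction. The idea is to write $\mu$ with $J$ binary digits and to implement each digit by a non-negative factor that is either reflected or not. One common signed factor then produces the parabolas. Adding a small plateau to this common factor removes all negative components without affecting homometry.

**Proposition 4.3.** *There are pairwise homometric signals $y_\mu$, $\mu\in\Lambda$, of radius $5pJ^5$ such that*
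$$
w\,s_\mu\le y_\mu\le w\,s_\mu+2p^{-3}.
$$

*Proof.* Put $L:=J^2$ and $F(\omega):=D(\omega_1)D(\omega_2)$. Then $F\ge0$ has non-negative coefficients, $F(0)=1$, and $\sum_kF(\omega-\xi_k)=1$. By (4.1), $F\ge4/5$ on $B$.

*Step 1: The reflected factors.* Let $\alpha(0):=1$ and $\alpha(k):=p^{-2}$ for $k\ne0$. For $j=0,\dots,J-1$, define $v_j$ by
$$
\widehat v_j(\omega):=\sum_{k\in\mathbb Z_p^2}\alpha(k)\,\chi(2^jf(k))\,F(\omega-\xi_k)^L .
$$
Thus $v_j[n]$ is the $n$th coefficient of $F^L$ multiplied by $\sum_k\alpha(k)\chi(2^jf(k))\mathrm e^{\mathrm i\xi_k\cdot n}$. This sum is real because $f$ is odd, and it is at least $1-(p^2-1)p^{-2}>0$. Since $F(\xi_k)=0$ for $k\ne0$, we have $\widehat v_j(0)=1$. Hence $v_j$ is a probability vector of radius $pL$.

For $\omega\in\xi_k+B$, we have
$$
\sum_{l\ne k}F(\omega-\xi_l)^L\le5^{-L}\le4^{-L}F(\omega-\xi_k)^L,
$$
and therefore
$$
\widehat v_j(\omega)=\alpha(k)\,\chi(2^jf(k))\,F(\omega-\xi_k)^L\bigl(1+O(p^24^{-L})\bigr).
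$$

The sums $\sum_{j<J}\varepsilon_j2^j$ with $\varepsilon_j=\pm1$ run through $2^J\ge p$ consecutive odd integers, so they represent every residue modulo $p$. For each $\mu\in\Lambda$, fix signs with $\mu\equiv\sum_j\varepsilon_j2^j$. Let $V_\mu$ be the convolution of $J$ factors, where the $j$th factor is $v_j$ if $\varepsilon_j=1$ and $\widetilde v_j$ otherwise. The $V_\mu$ are homometric probability vectors of radius $pJ^3$. Since reflection conjugates the Fourier transform,
$$
\widehat V_\mu(\omega)=\alpha(k)^J\chi(\mu f(k))\,F(\omega-\xi_k)^{LJ}\bigl(1+O(Jp^24^{-L})\bigr)
\qquad(\omega\in\xi_k+B).
\tag{4.2}
$$

*Step 2: The common factor.* To compensate for $F^{LJ}$ in (4.2), we use a power of a truncated Neumann series,
$$
E:=\Bigl(\sum_{l=0}^{L-1}(1-F)^l\Bigr)^{LJ}.
$$
This trigonometric polynomial has real coefficients and degree at most $pJ^5$ in each variable. It satisfies $0\le E\le L^{LJ}$ everywhere, and
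$$
E\,F^{LJ}=\bigl(1-(1-F)^L\bigr)^{LJ}=1+O(LJ\,5^{-L})\qquad\text{on }B.
\tag{4.3}
$$
Define $u$, independently of $\mu$, by
$$
\widehat u(\omega):=p^{-2}\sum_kr(k)\,\alpha(k)^{-J}\,\widehat w(\omega-\xi_k)\,E(\omega-\xi_k).
$$
It has radius $2pJ^5$, and it is real because $r(-k)=\overline{r(k)}$. By Lemma 4.1(ii), the Fourier transform of $u*V_\mu-ws_\mu$ equals
$$
p^{-2}\sum_kr(k)\,\widehat w(\omega-\xi_k)\,\Delta_k(\omega),
\tag{4.4}
$$
where
$$
\Delta_k(\omega):=\alpha(k)^{-J}E(\omega-\xi_k)\widehat V_\mu(\omega)-\chi(\mu f(k)).
$$

If $\omega\in\xi_k+B$, then (4.2), (4.3), and Lemma 4.2(ii) give
$$
|\widehat w(\omega-\xi_k)\Delta_k(\omega)|=O\bigl(J^3p^44^{-J^2}\bigr).
$$
If $\omega\notin\xi_k+B$, then $|\widehat V_\mu|\le1$ and Lemma 4.2(iii) give
$$
|\widehat w(\omega-\xi_k)\Delta_k(\omega)|\le\mathrm e^{-2J^4}\bigl(p^{2J}L^{LJ}+1\bigr)\le\mathrm e^{-J^4}
$$
for large $p$. Both bounds decay faster than every power of $p$. Since $|r(k)|\le p$, the modulus of (4.4) is at most $p^{-3}$ for large $p$, uniformly in $\omega$ and $\mu$. Hence
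$$
\|u*V_\mu-ws_\mu\|_\infty\le p^{-3}.
\tag{4.5}
$$

*Step 3: Non-negativity.* Let $Q:=[-4pJ^5,4pJ^5]^2\cap\mathbb Z^2$, and put
$$
y_\mu:=(u+p^{-3}\mathbf 1_Q)*V_\mu .
$$
These signals have radius $5pJ^5$. They are homometric because the $V_\mu$ are. As $V_\mu$ is a probability vector of radius $pJ^3$, the signal $\mathbf 1_Q*V_\mu$ takes values in $[0,1]$ and equals one on $[-3pJ^5,3pJ^5]^2$. Outside this square, both $u*V_\mu$ and $ws_\mu$ vanish. The assertion now follows from (4.5). ∎

For the next section, we need a correlation bound that persists after periodization. For $\mu,\nu\in\Lambda$, put
$$
\gamma(\mu,\nu):=\frac{\max\{\|(y_\mu*\widetilde y_\nu)^\circ\|_\infty,\ \|(y_\mu*y_\nu)^\circ\|_\infty\}}{\|y_\mu\|_2\,\|y_\nu\|_2}\ \ge\ \operatorname{cor}(y_\mu,y_\nu).
$$

**Corollary 4.4.** *We have $\gamma(\mu,\nu)\le10^6/p$ for $\mu\ne\pm\nu$. The mean of $\gamma$ over all of $\Lambda\times\Lambda$ is also at most $10^6/p$.*

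*Proof.* Lemma 4.2(i) gives $\|y_\mu\|_2^2\ge p/4$. Each residue class contains at most $(10J^5+1)^2$ points of the support of $y_\mu$. For large $p$, Lemma 4.2(ii) thus yields $y_\mu^\circ\le160s_\mu+p^{-2}$, and consequently
$$
(y_\mu*y_\nu)^\circ\le160^2\,s_\mu\circledast s_\nu+1,
\qquad
(y_\mu*\widetilde y_\nu)^\circ\le160^2\,s_\mu\circledast s_{-\nu}+1 .
$$
The first claim follows from Lemma 4.1(i). The pairs with $\mu=\pm\nu$ form a fraction of at most $4/(p-1)$ of all pairs. The mean of $\gamma$ is therefore at most
$$
\frac4p\Bigl(160^2\Bigl(2+\frac{4p}{p-1}\Bigr)+1\Bigr)\le\frac{10^6}p.\qquad∎
$$

## 5 Non-negative ambiguities with small correlation

The signals $y_\mu$ have mean correlation $O(1/p)$, but their supports may extend over about $10J^5$ periods in each direction. To make use of this space, we distribute copies of $y_\mu$ over the periods according to a second, much smaller solution family.

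**Lemma 5.1.** *Let $p$ be a sufficiently large prime, and let $m\ge10\lceil\log_2p\rceil^5$ be an integer. If $\{0,\dots,m-1\}^2$ supports a solution family with mean correlation $q$, then $\{0,\dots,2pm-1\}^2$ supports a solution family with mean correlation at most $10^6q/p$.*

*Proof.* Let $(x_i)_{i\in I}$ be the given family, and define
$$
x_{\mu,i}[n]:=\sum_{l\in\mathbb Z^2}x_i[l]\,y_\mu[n-pl]\qquad(\mu\in\Lambda,\ i\in I).
$$
These signals are non-negative. They are homometric because $\widehat x_{\mu,i}(\omega)=\widehat y_\mu(\omega)\,\widehat x_i(p\omega)$. After a common shift, the coordinates of their supports lie between $0$ and $10pJ^5+p(m-1)<2pm$.

All summands in the definition are non-negative, so $\|x_{\mu,i}\|_2\ge\|y_\mu\|_2\|x_i\|_2$. Furthermore,
$$
(x_{\mu,i}*x_{\nu,j})[n]=\sum_l(x_i*x_j)[l]\,(y_\mu*y_\nu)[n-pl]\le\|x_i*x_j\|_\infty\,(y_\mu*y_\nu)^\circ[n].
$$
The same estimate holds with $x_{\nu,j}$, $x_j$, and $y_\nu$ reflected. Hence
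$$
\operatorname{cor}(x_{\mu,i},x_{\nu,j})\le\gamma(\mu,\nu)\operatorname{cor}(x_i,x_j).
$$
Averaging and applying Corollary 4.4 completes the proof. ∎

Each use of this lemma costs a constant factor and reduces the problem to one of polylogarithmic size. This is the origin of the iterated logarithm.

**Proposition 5.2.** *There are absolute constants $M_0,C_0\ge1$ such that, for every integer $M\ge1$, the square $\{0,\dots,M-1\}^2$ supports a solution family with mean correlation at most $M_0\,C_0^{2\log^*M}/M$.*

*Proof.* Put $C_0:=4\cdot10^6$ and $m(M):=\lceil(\log_2M)^6\rceil$. For large $M$, Bertrand's postulate provides a prime $p$ with
$$
\frac M{4m(M)}<p\le\frac M{2m(M)}.
$$
This prime tends to infinity with $M$, and $\lceil\log_2p\rceil\le\log_2M$. Choose $M_0\ge2$ so large that, for all $M\ge M_0$, Lemma 5.1 applies to $p$ and $m(M)$, and such that $m(M)<M$ and $m(m(M))\le\log_2M$.

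For $M<M_0$, the family consisting only of $\delta_0$ has mean correlation $1\le M_0/M$. For $M\ge M_0$, Lemma 5.1 converts a family of side length $m(M)$ with mean correlation at most $T/m(M)$ into a family of side length $M$ with mean correlation at most $C_0T/M$. Two applications of the map $M\mapsto m(M)$ lower $\log^*M$ by at least one. Thus at most $2\log^*M$ applications lead to a side length below $M_0$, which proves the claim. ∎

We now return to one dimension. At the same time, we make all components positive.

**Corollary 5.3.** *There is an absolute constant $C_1\ge1$ such that, for every $N\ge4$, the set $\mathcal P_N$ contains a solution family with mean correlation at most $C_1^{\log^*N}N^{-1/2}$ whose members are positive on all of $\{0,\dots,N-1\}$.*

*Proof.* Take the family from Proposition 5.2 with $M:=\lfloor\sqrt N/2\rfloor\ge\sqrt N/4$. Push it forward under the homomorphism $(n_1,n_2)\mapsto n_1+2Mn_2$. This operation commutes with convolution and reflection. The homomorphism is injective on every square with $2M-1$ points per side, so all correlations are preserved. We obtain a solution family on $\mathbb Z$ with a common support length $N'\le2M^2\le N/2$.

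Shift each member so that its components at $0$ and $N'-1$ are positive. Then convolve all members with $\delta_0+\varepsilon\mathbf 1_{\{0,\dots,N-N'\}}$, where $\varepsilon>0$. The resulting signals are homometric and have support
$$
\{0,\dots,N-N'\}\cup\{N'-1,\dots,N-1\}=\{0,\dots,N-1\}.
$$
For small $\varepsilon$, the mean correlation grows by at most a factor two. Since $\log^*N\ge1$, we can take $C_1:=8M_0C_0^2$. ∎

**Remark 5.4.** Without nesting, one obtains many solutions whose correlations are all small. Choose at least $(p-1)/4$ elements of $\Lambda$ such that no two are negatives of each other, and transfer the corresponding signals $y_\mu$ to $\mathbb Z$ as above. Their length is $O(p^2\log^{10}p)$. By Corollary 4.4, for large $N$, there are thus $\Omega(\sqrt N/\log^5N)$ homometric signals in $\mathcal P_N$ with pairwise correlations $O(\log^5N/\sqrt N)$.

## 6 Approximate recovery under non-negativity constraints

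It remains to show that the examples persist on an open set. As in [Bei16, Section 5], we use the continuous dependence of the zeros on the signal. Since our signals may have multiple zeros, we first move to a nearby signal with simple ones.

**Lemma 6.1.** *Let $N\ge2$, let $(x_i)_{i\in I}$ be a solution family in $(0,\infty)^N\subset\mathcal P_N$, and fix $i_0\in I$. Then there is a non-empty open cone $\mathcal O\subset(0,\infty)^N$ with the following property. For every $x\in\mathcal O$, there is a solution family $(x_i')_{i\in I}$ in $(0,\infty)^N$ with $x_{i_0}'=x$ and*
$$
\operatorname{cor}(x_i',x_j')\le2\operatorname{cor}(x_i,x_j)\qquad(i,j\in I).
$$

*Proof.* Let $X_i(z):=\sum_nx_i[n]z^n$. Write $X_{i_0}=\prod_lP_l$ with real irreducible factors of degree one or two, repeated according to multiplicity. By Proposition 2.1, there are index sets $S_i$, with $S_{i_0}=\emptyset$, such that
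$$
X_i=\prod_{l\in S_i}P_l^*\prod_{l\notin S_i}P_l .
\tag{6.1}
$$
Replace the $P_l$ by nearby real polynomials of the same degrees. Since $|P^*|=|P|$ on the unit circle, formula (6.1) still defines homometric signals $x_i'$. By continuity, there is an open neighbourhood $W$ of the tuple $(P_l)$ on which these signals are positive and their correlations are at most doubled.

Choose a tuple in $W$ whose product $X$ has only simple zeros. Every real polynomial of degree $N-1$ sufficiently close to $X$ has one real zero near each real zero of $X$, and one conjugate pair near each conjugate pair. It is therefore the product of a tuple in $W$. Hence the required families exist for all signals in an open ball. Since correlations are invariant under scaling, the positive multiples of this ball form the desired cone. ∎

We can now state the main result.

**Theorem 6.2.** *There is an absolute constant $C$ such that, for every $N\ge4$, there is a non-empty open cone $\mathcal O\subset(0,\infty)^N$ on which every signal $x$ has the following properties.*

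*(i) There is a signal $y\in(0,\infty)^N$ with $|\widehat y|=|\widehat x|$ and $\operatorname{cor}(x,y)\le C^{\log^*N}N^{-1/2}$.*

*(ii) For every signal $g$, there is a signal $y\in(0,\infty)^N$ with $|\widehat y|=|\widehat x|$ and $\operatorname{cor}(g,y)\le C^{\log^*N}N^{-1/4}$.*

*Moreover,*
$$
(2N)^{-1/2}\le\rho_N\le C^{\log^*N}N^{-1/2}
\qquad\text{and}\qquad
(2N)^{-1/4}\le\kappa_N\le C^{\log^*N}N^{-1/4}.
$$

*Proof.* Take the family from Corollary 5.3, and put $q:=C_1^{\log^*N}N^{-1/2}$. By Lemma 2.2, there are indices $i_0,j_0$ with $\operatorname{cor}(x_{i_0},x_{j_0})\le q$. Let $\mathcal O$ be the cone from Lemma 6.1 for the index $i_0$.

Every $x\in\mathcal O$ belongs to a positive solution family with mean correlation at most $2q$, and $\operatorname{cor}(x,x_{j_0}')\le2q$. With $C:=2C_1$, this proves (i) and the upper bound for $\rho_N$. Applying Lemma 2.2 to the same family proves (ii).

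A reconstruction map $R$ returns the same signal $g=R(|\widehat x|)$ for all signals homometric to $x$. Thus (ii) gives the upper bound for $\kappa_N$. The lower bounds follow from Proposition 3.1, where we take the constant map $R\equiv g_N$ for $\kappa_N$. ∎

**Remark 6.3.** The theorem concerns the worst case for large $N$. The constants have not been optimized, and the cone $\mathcal O$ may be very narrow, although it has infinite Lebesgue measure. We do not know whether the factor $C^{\log^*N}$ can be replaced by a constant. By Proposition 5.2 and Lemma 2.2, the two upper bounds also hold for non-negative $M\times M$ images with $N=M^2$ pixels, but we do not claim an open set of examples in that setting.

## References

[BBE17] Bendory, T.; Beinert, R.; Eldar, Y. C.: Fourier phase retrieval: uniqueness and algorithms. 2017, arXiv:1705.09590.

[BEGM20] Barnett, A.; Epstein, C. L.; Greengard, L.; Magland, J.: Geometry of the phase retrieval problem. In: *Inverse Problems* 36 (2020), 094003, arXiv:1808.10747.

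[Bei16] Beinert, R.: Non-negativity constraints in the one-dimensional discrete-time phase retrieval problem. 2016, arXiv:1605.05482.

[BP15] Beinert, R.; Plonka, G.: Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes. In: *Journal of Fourier Analysis and Applications* 21 (2015), pp. 1169–1198.

[BS79] Bruck, Yu. M.; Sodin, L. G.: On the ambiguity of the image reconstruction problem. In: *Optics Communications* 30 (1979), pp. 304–308.

[DF87] Dainty, J. C.; Fienup, J. R.: Phase retrieval and image reconstruction for astronomy. In: Stark, H. (Ed.): *Image Recovery: Theory and Application*. Academic Press, 1987, pp. 231–275.

[ET41] Erdős, P.; Turán, P.: On a problem of Sidon in additive number theory, and on some related problems. In: *Journal of the London Mathematical Society* 16 (1941), pp. 212–215.

[Fie78] Fienup, J. R.: Reconstruction of an object from the modulus of its Fourier transform. In: *Optics Letters* 3 (1978), pp. 27–29.

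[GB08] Grimm, U.; Baake, M.: Homometric point sets and inverse problems. 2008, arXiv:0808.0094.

[Mil90] Millane, R. P.: Phase retrieval in crystallography and optics. In: *Journal of the Optical Society of America A* 7 (1990), pp. 394–411.

[NX26] Novikov, R.; Xu, T.: On phase retrieval for continuous and discrete Fourier transforms. 2026, arXiv:2604.25662.

[Pat44] Patterson, A. L.: Ambiguities in the X-ray analysis of crystal structures. In: *Physical Review* 65 (1944), pp. 195–201.

[Ros84] Rosenblatt, J.: Phase retrieval. In: *Communications in Mathematical Physics* 95 (1984), pp. 317–343.

[RS82] Rosenblatt, J.; Seymour, P. D.: The structure of homometric sets. In: *SIAM Journal on Algebraic and Discrete Methods* 3 (1982), pp. 343–350.
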